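# Block Householder QR Factorization with a Deterministic Backward Error Bound of Order √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner, Köhler, Liu, and Oktay proved that their mixed-precision Householder QR factorization of an $m\times n$ matrix has a columnwise backward error of order $mn\,u_\ell$, where $u_\ell$ is the low-precision unit roundoff. We show that the standard model of floating-point arithmetic allows no better order for their algorithm. We then give a deterministic Householder algorithm, sWYQR, whose worst-case bound is $O(\sqrt n\,(u_\ell\log n+u_h\log m))$, with $O(mn)$ operations in the higher precision $u_h$. With a single precision $u$ the bound is $O(\sqrt n\,u\log m)$. These bounds hold for matrices of any rank, provided that the quantity inside the $O(\cdot)$ is below an explicit constant and no overflow or underflow occurs. They include the errors of the blocked updates and extend to the computed orthogonal factor. The leading cost equals that of Householder QR for $m\gg n$ and is about three times as large for $m=n$. Within the model, the factor $\sqrt n$ is attained on tall matrices, both by sWYQR and by ordinary Householder QR with any pivot rows.

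**Novelty statement.** The worst-case error constant of Householder QR is reduced from $mn$ to $\sqrt n$ times a logarithm. No randomization, statistical assumption on rounding errors, or high-precision accumulation of the bulk of the arithmetic is used.

## 1 Introduction

Householder QR factorization is backward stable for every input, but the constant in its error bound grows quickly with the dimensions. For $A\in\mathbb R^{m\times n}$ with $m\ge n$, the classical columnwise bound is a multiple of $mnu$ [10, Thm. 19.4]. It carries no information for a square matrix of order $10^4$ in single precision.

Benner, Köhler, Liu, and Oktay [2] recently introduced mpWYQR, which evaluates two norms per reflector in a high precision $u_h$ and everything else in a low precision $u_\ell$. Their main result [2, Thm. 4.4] states that $A+\Delta A=Q\widehat R$, where $Q$ is a product of exact reflectors and

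$$
\|\Delta a_j\|_2\le\big((1+\varepsilon_m)^n-1\big)\|a_j\|_2,\qquad \varepsilon_m\approx(4m+4)u_h+(4m+25)u_\ell. \tag{1.1}
$$

It concerns reflectors applied one at a time, and it leaves aside the errors of the blocked updates.

Several ways to reduce such constants are known. Accumulating inner products in double length gives $O(nu)$ [16], and pairwise summation replaces the factor $m$ by $\log m$. Givens rotations give $O((m+n)u)$ [8]. For square matrices, He, Chae, and Ryu [9] recently obtained about $2nu$ with compensated rotations. All these bounds are at least linear in $n$.

Other results change the arithmetic or the error model. Yang, Fox, and Sanders [17] obtain an error of order $Nu_\ell+mnu_h$ per column of the orthogonal factor with $N$ panels, by factoring the panels and accumulating all matrix products in high precision. Connolly and Higham [6] obtain $\sqrt{mn}\,u$ with high probability for mean-independent, zero-mean errors, under an additional assumption on the errors of the reflector applications. We know of no earlier worst-case bound that is sublinear in $n$ and holds in the standard model with a single precision.

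In this work we construct a deterministic algorithm for which (1.1) improves to

$$
\|\Delta a_j\|_2\le\big(e^{1560\sqrt n\,\gamma}-1\big)\|a_j\|_2,\qquad \gamma\approx(\lceil\log_2n\rceil+4)u_\ell+(2\lceil\log_2m\rceil+4)u_h, \tag{1.2}
$$

provided that $\sqrt n\,\gamma\le10^{-3}$ and there is no overflow or underflow. The matrix $Q$ is a product of at most $4n$ exact reflectors and some permutations. The constant is large, and the hypothesis on $\gamma$ excludes fp16. Thus (1.2) improves the dependence on the dimensions, but it does not certify half-precision computations.

The proof has two parts. First, a product of $k$ reflectors, each having a pivot row that the others do not touch, can be applied with error $O(\sqrt k\,\gamma)$. Second, a general QR factorization can be assembled from such products of geometrically decreasing lengths.

The building blocks have a history. Reflectors with private pivot rows arise when a triangular matrix is stacked on a full one, as in [7]. They also arise in the interpretation of modified Gram–Schmidt as Householder QR of a matrix padded with zero rows, due to Sheffield and developed in [1, 4, 13]. Block reflectors that move a subspace onto coordinate directions go back to Schreiber and Parlett [14]. Closest in spirit is the work of He and Shao [12], who use an auxiliary factorization of a square submatrix to control the error of a block reflector. They treat the underlying QR routine as given. Our contributions are the $\sqrt k$ estimate, the recursion that creates the required structure with columnwise accuracy, and the lower bounds.

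Section 2 fixes the arithmetic and the form of the block update. Section 3 describes the algorithm and its cost, and Section 4 contains the error analysis. Section 5 gives worst-case examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Floating-point arithmetic and error analysis

We use the standard model [10, sect. 2.2]. Each arithmetic operation, square root, or conversion has a relative error of at most $u_\ell$ or $u_h\le u_\ell$, according to its precision. The errors are otherwise arbitrary. Doubling and comparisons are exact, and overflow and underflow are excluded. Data are stored in low precision, and $\|\cdot\|$ denotes the 2-norm. As in [2], let

$$
\eta_{p,q}=(1-u_h)^{-p}(1-u_\ell)^{-q}-1 .
$$

Norms are evaluated in $u_h$ with pairwise summation and then converted to $u_\ell$. All other inner products, including those inside matrix products, use the following instance of the blocked summation of [5], with a parameter $t\ge0$:

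- The products are formed in $u_\ell$.
- Groups of $2^t$ consecutive terms are summed pairwise in $u_\ell$.
- If there are several groups, their sums are added pairwise in $u_h$ and the result is converted to $u_\ell$.

Put

$$
d=\lceil\log_2m\rceil,\qquad \gamma=\eta_{2d+4,\,t+4}\approx(t+4)u_\ell+(2d+4)u_h. \tag{2.1}
$$

A term of an inner product of length at most $m$ undergoes at most $t+2$ low-precision and $d$ high-precision roundings. Hence

$$
\mathrm{fl}(x^Ty)=\sum_r x_ry_r(1+\theta_r),\qquad|\theta_r|\le\gamma. \tag{2.2}
$$

The choice $t=\lceil\log_2n\rceil$ gives (1.2). The choice $t=d$ confines high precision to norm evaluations, as in mpWYQR. Uniform precision is the case $u_h=u_\ell$.

### 2.2 Block Householder QR with WY representation

For a vector $x\ne0$ and a *pivot row* $i$, define

$$
\alpha=-\operatorname{sign}(x_i)\|x\|,\qquad v=\frac{x-\alpha e_i}{\|x-\alpha e_i\|},\qquad P=I-2vv^T, \tag{2.3}
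$$

with $\operatorname{sign}(0)=1$. Then $Px=\alpha e_i$ and $v_i^2=(1+|x_i|/\|x\|)/2\ge1/2$. If $x=0$, take $\alpha=0$ and $v=e_i$. The computed values are $\widehat\alpha$ and $\widehat v$. The symbols $\alpha$, $v$, and $P$ always denote the exact quantities belonging to the vector $x$ that the algorithm actually holds.

For reflectors $P_j=I-2v_jv_j^T$, $j=1,\dots,r$, let

$$
H_j=P_1\cdots P_j,\qquad w_j=H_{j-1}v_j,\qquad W=[w_1,\dots,w_r],\qquad V=[v_1,\dots,v_r].
$$

Then $H_r=I-2WV^T$ is the WY representation [3]. We use $W$ only in the analysis. The computation splits the indices into consecutive panels and uses the triangular-solve form of the block update [11, 15].

**Algorithm 2.1** (Computation of $H_r^Tc$). For each panel $B$ in turn:

1. Compute $\sigma_j=\widehat v_j^Tc$ for $j\in B$.
2. For $j\in B$ in increasing order, compute $z_j=2\big(\sigma_j-\sum_{i\in B,\,i<j}g_{ji}z_i\big)$. The numbers $g_{ji}=\mathrm{fl}(\widehat v_j^T\widehat v_i)$ are formed once per panel.
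3. Set $c\leftarrow c-\widehat V_Bz_B$, leaving untouched the rows outside the supports of the vectors in the panel.

To compute $H_rc$, we run the same algorithm on the reversed sequence.

## 3 A New Variant with Separated Reflectors

### 3.1 Triangular pivot blocks

Call unit vectors $v_1,\dots,v_k$ *separated* if there are distinct rows $i_1,\dots,i_k$ such that

$$
(v_j)_{i_j}^2\ge\tfrac12,\qquad (v_l)_{i_j}=0\quad(l\ne j).
$$

This property passes to subsequences and does not depend on the order. A separated sequence of length $k$ is always applied with panels of width $b=\lceil\sqrt k\,\rceil$, one of which may be shorter.

**Algorithm 3.1** (QR with a triangular pivot block). The input is a matrix with $k$ columns whose rows $i_1,\dots,i_k$ form an upper triangular matrix, possibly zero. Let $\mathcal S$ be the set of the other rows. For $j=1,\dots,k$:

1. Apply reflectors $1,\dots,j-1$ to column $j$ by Algorithm 2.1, using the complete panels and then the available part of the current panel.
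2. Let $x$ agree with this column in the rows $\{i_j\}\cup\mathcal S$ and vanish elsewhere. Compute $\widehat\alpha_j$ and $\widehat v_j$ from (2.3) with pivot row $i_j$.
3. Store $\widehat\alpha_j$ in row $i_j$ and zeros in the rows $\mathcal S$.

The resulting vectors are separated. Column $j$ is never touched in rows $i_{j+1},\dots,i_k$, so the output is triangular in the pivot rows and zero in $\mathcal S$. The same operations can be scheduled as matrix–matrix products on the trailing columns.

### 3.2 General matrices (sWYQR)

A general matrix has no triangular pivot block, so we create one that consists of zeros. Transformations from the right do not change the range of a set of columns. We may therefore use them on a copy to find separated reflectors that compress this range into a few rows.

The compression is accurate only on average over the columns. We accept it for the better half of the columns and repeat it for the rest.

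**Algorithm 3.2** (sWYQR). The input is $A\in\mathbb R^{m\times n}$ with $m\ge n$.

1. If $m>n$, factor the top $n\times n$ block by a recursive call and overwrite it with its triangular factor. Run Algorithm 3.1 on the whole matrix with pivot rows $1,\dots,n$, and return.
2. If $n=1$, return $Q=1$ and $\widehat R=A$.
3. Put $k=\max\{1,\lfloor n/3\rfloor\}$. If $k=1$, go to step 4. Otherwise set $\mathcal I=\{1,\dots,n\}$ and $\mathcal J=\{1,\dots,k\}$, and repeat the following *round* until $\mathcal J$ is empty. Then permute $k$ of the rows in $\mathcal I$ to the top.
   - (a) Let $s=|\mathcal J|$, and let $\mathcal I'$ be $\mathcal I$ without its first $s$ elements. For $j\in\mathcal J$, compute $\nu_j=\|A(\mathcal I,j)\|$, replacing a zero value by 1. Form $X=A(\mathcal I,\mathcal J)\operatorname{diag}(\nu_j)^{-1}$.
   - (b) Let $X_1$ be the first $s$ rows of $X$. Factor $X_1^T\approx ZT$ by a recursive call, with $Z$ orthogonal and $T$ upper triangular. Form $Y\approx XZ$ by taking $T^T$ as its first $s$ rows and applying $Z^T$ to each remaining row of $X$, viewed as a vector.
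   - (c) Run Algorithm 3.1 on $Y$ with the first $s$ rows as pivot rows, taking both these rows and the columns in reverse order. Let $H$ be the product of the reflectors. Discard $X$, $Y$, $Z$, and $T$.
   - (d) Apply $H^T$ to $A(\mathcal I,:)$.
   - (e) Compute $\varrho_j=\|A(\mathcal I',j)\|/\nu_j$ for $j\in\mathcal J$. For the $\lceil s/2\rceil$ indices with the smallest values, set $A(\mathcal I',j)=0$ and remove $j$ from $\mathcal J$. Set $\mathcal I\leftarrow\mathcal I'$.
4. Run Algorithm 3.1 on the first $k$ columns with pivot rows $1,\dots,k$, and apply the reflectors to the other columns.
5. Factor the trailing square block of order $n-k$ by a recursive call.

The successive values of $s$ are at most $k,k/2,k/4,\dots$, so the rounds remove fewer than $2k$ rows from $\mathcal I$. More than $k$ rows remain. The first $k$ columns vanish in these rows, because a column that is zero on $\mathcal I$ stays zero there. Hence the pivot block in step 4 is zero or of order one, and Algorithm 3.1 applies.

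The factor $Q$ is the product of the permutations and exact reflectors that acted on $A$ from the left. The auxiliary matrices $Z$ are not part of it. Steps 3 and 4 contribute fewer than $3k$ reflectors, so $Q$ contains at most $4n$. We apply $Q$ or $Q^T$ to a vector by running Algorithm 2.1 on each separated sequence in turn.

We next count operations. Applying one reflector costs $4|\mathcal S|$ flops to leading order. For a square matrix of order $n\approx3k$, round $i=0,1,\dots$ has $s\approx k2^{-i}$ and $|\mathcal S|\approx k(1+2^{-i})$. Steps 3 and 4 therefore cost $\frac{64}3k^2$ flops per vector, and applying the whole of $Q$ costs $\frac{64}{15}n^2$.

To leading order, the cost $F(n)$ of factoring a square matrix satisfies

$$
F(n)=\Big[\tfrac{128}{3}+4+\big(6+\tfrac{64}{15}\big)\tfrac{52}{21}\Big]k^3+F(2k)+\sum_{i\ge0}F(k2^{-i}).
$$

The three terms in brackets account for the trailing columns, the factorization in step 4, and the rest of the rounds. This gives $F(n)\approx4.04n^3$. Step 1 adds $2(m-n)n^2+O(mn^{3/2})$ flops, including the formation of the $g_{ji}$ and the triangular solves.

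The norms in the square factorization cost $O(n^2)$ operations, by the same recursion with quadratic terms. Those in step 1 cost $O(mn)$. For $t=\lceil\log_2n\rceil$, only the $O(n^2)$ long inner products in step 1 involve high-precision additions, and each needs at most $m/n$ of them. Table 3.1 summarizes the comparison.

| Algorithm | Leading $u_\ell$ flops | $u_h$ operations | First-order coefficient of $u_\ell$ |
|---|---|---|---|
| mpWYQR [2] | $2mn^2-\frac23n^3$ | $O(mn)$ | $n(4m+25)$ |
| sWYQR | about $2mn^2+2.04n^3$ | $O(mn)$ | $1560\sqrt n\,(\lceil\log_2n\rceil+4)$ |

*Table 3.1. Costs and columnwise backward error bounds for $t=\lceil\log_2n\rceil$.*

## 4 Error Analysis

We begin with the construction of one reflector. The following is the argument of [2, Lem. 4.1], adapted to pairwise summation.

**Lemma 4.1.** *A computed norm has relative error at most $\gamma$. The quantities in (2.3) satisfy $|\widehat\alpha-\alpha|\le\gamma\|x\|$ and $|\widehat v-v|\le\gamma|v|$.*

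*Proof.* The case $x=0$ is exact. Otherwise, a computed norm differs from the true one by a factor in $[a,a^{-1}]$, where $a=(1-u_h)^{d+2}(1-u_\ell)$. This proves the statements on norms and on $\widehat\alpha$.

Put $a_1=a(1-u_\ell)$. There is no cancellation in $x_i-\alpha$, so this entry is computed up to a factor $g\in[a_1,a_1^{-1}]$. The other entries of $x-\alpha e_i$ are exact. The norm of the vector thus changes by a factor between $1$ and $g$, and each entry of its exact normalization changes by a factor in $[a_1,a_1^{-1}]$. The second norm and the division contribute one more such factor. Finally, $a_1^{-2}-1=\eta_{2d+4,4}\le\gamma$. ∎

The next lemma is where separation enters. For a general sequence of $r$ reflectors, $\|W\|$ can be of order $\sqrt r$.

**Lemma 4.2.** *If $v_1,\dots,v_r$ are separated, then $\|W\|\le\sqrt2$.*

*Proof.* Multiply $P_je_{i_j}=e_{i_j}-2(v_j)_{i_j}v_j$ by $H_{j-1}$. Every other reflector fixes $e_{i_j}$, so $H_{j-1}e_{i_j}=e_{i_j}$ and $H_je_{i_j}=H_re_{i_j}$. Therefore

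$$
W=(I-H_r)\,[e_{i_1},\dots,e_{i_r}]\,\operatorname{diag}\big(2(v_j)_{i_j}\big)^{-1}.
$$

The three factors have norms at most $2$, $1$, and $1/\sqrt2$. ∎

We now bound the error of the blocked update, to all orders.

**Lemma 4.3.** *Let $\sqrt k\,\gamma\le10^{-3}$, and let $v_1,\dots,v_r$, $r\le k$, be separated with $|\widehat v_j-v_j|\le\gamma|v_j|$. Suppose that Algorithm 2.1 uses at most $b=\lceil\sqrt k\,\rceil$ panels, each of width at most $b$. Then its output $\widehat c$ satisfies*

$$
\|\widehat c-H_r^Tc\|\le58\sqrt k\,\gamma\,\|c\|.
$$

*The same bound holds for the computation of $H_rc$.*

*Proof.* Let $c_B$ be the computed vector that enters panel $B$, and let $z_j$ denote the computed coefficients. For $j\in B$, define in exact arithmetic

$$
y_j=c_B-\sum_{i\in B,\,i<j}z_iv_i,\qquad \epsilon_j=\tfrac12z_j-v_j^Ty_j .
$$

Write the vector that leaves the panel as $c_B-V_Bz_B+f_B$, and put $y_{r+1}=\widehat c$.

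*Local errors.* Expand the computed value $z_j/2$ using (2.2). Each term of $v_j^Tc_B$ carries at most three factors $1+\theta$ with $|\theta|\le\gamma$. They come from $\widehat v_j$, the inner product, and the subtraction. Each term of $z_iv_j^Tv_i$ carries at most five, from $\widehat v_j$, $\widehat v_i$, two inner products, and the subtraction. In the update, each entry of $c_B$ carries at most one factor and each term of $V_Bz_B$ at most three. Since the $v_j$ are unit vectors and $\gamma\le10^{-3}$,

$$
|\epsilon_j|\le3.01\gamma\|c_B\|+5.02\gamma\sum_{i\in B,\,i<j}|z_i|,\qquad
\|f_B\|\le\gamma\|c_B\|+3.01\gamma\sum_{i\in B}|z_i|. \tag{4.1}
$$

*Propagation.* We have $y_j-z_jv_j=P_jy_j-2\epsilon_jv_j$ and $H_jv_j=-w_j$. Hence

$$
H_j(y_j-z_jv_j)=H_{j-1}y_j+2\epsilon_jw_j .
$$

The vector $y_{j+1}$ equals $y_j-z_jv_j$, plus $f_B$ if $j$ ends panel $B$. By induction, for $1\le j\le r+1$,

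$$
H_{j-1}y_j=c+2\sum_{i<j}\epsilon_iw_i+\sum_{B:\ \max B<j}H_{\max B}f_B. \tag{4.2}
$$

This identity does not use separation. Put

$$
\omega=2\sqrt2\,\|\epsilon\|+\sum_B\|f_B\|,\qquad M=\|c\|+\omega .
$$

Lemma 4.2 and (4.2) give $\|\widehat c-H_r^Tc\|\le\omega$. They also show that $\widehat c$ and all the $c_B$ have norm at most $M$.

*Size of the coefficients.* Row $i_j$ is updated only once, and only $v_j$ is nonzero in that row. Thus

$$
\widehat c_{i_j}=\big(c_{i_j}-(v_j)_{i_j}z_j(1+\theta_1)(1+\theta_2)\big)(1+\theta_3),\qquad|\theta_l|\le\gamma .
$$

Solve for $z_j$ and use $(v_j)_{i_j}^2\ge1/2$. Since the pivot rows are distinct,

$$
\|z\|\le\sqrt2\,(1-\gamma)^{-3}(\|c\|+\|\widehat c\|)\le2.84M. \tag{4.3}
$$

*Conclusion.* We have $b-1<\sqrt k$ and $b\le1.5\sqrt k$. The Cauchy–Schwarz inequality therefore gives

$$
\sum_B\sum_{j\in B}\Big(\sum_{i\in B,\,i<j}|z_i|\Big)^2\le\frac{b(b-1)}2\|z\|^2\le0.75k\|z\|^2,\qquad \sum_j|z_j|\le\sqrt k\,\|z\| .
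$$

Inserting these bounds and (4.3) into (4.1) yields

$$
\|\epsilon\|\le15.4\sqrt k\,\gamma M,\qquad\sum_B\|f_B\|\le10.1\sqrt k\,\gamma M .
$$

Hence $\omega\le54\sqrt k\,\gamma(\|c\|+\omega)$. Since $54\sqrt k\,\gamma\le0.054$, we obtain $\omega\le58\sqrt k\,\gamma\|c\|$. The reversed sequence is also separated, which proves the last statement. ∎

From now on, put

$$
\tau=60\gamma,\qquad\varphi(\xi)=e^\xi-1 .
$$

**Lemma 4.4.** *Let Algorithm 3.1 be applied to a matrix $Y$ with $k$ columns, where $\sqrt k\,\gamma\le10^{-3}$. Let $H=H_k$, and let $\widehat r_j$ be column $j$ of the output. Then $\|\widehat r_j-H^TYe_j\|\le\tau\sqrt k\,\|Ye_j\|$.*

*Proof.* By Lemmas 4.1 and 4.3, step 1 produces a vector $y$ with $\|y-H_{j-1}^TYe_j\|\le58\sqrt k\,\gamma\|Ye_j\|$. The stored column differs from $P_jy$ only in the replacement of $\alpha_j$ by $\widehat\alpha_j$. This difference is at most $\gamma\|y\|\le1.06\gamma\|Ye_j\|$. The later reflectors fix $\widehat r_j$, so

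$$
\|H\widehat r_j-Ye_j\|=\|H_j\widehat r_j-Ye_j\|\le(58\sqrt k+1.06)\gamma\|Ye_j\|\le\tau\sqrt k\,\|Ye_j\|.\qquad∎
$$

To combine errors, say that a step approximating $c\mapsto U^Tc$, with $U$ orthogonal, has *exponent* $\xi$ if its error is at most $\varphi(\xi)\|c\|$. Exponents add under composition, because

$$
\varphi(\xi)+e^{\xi}\varphi(\xi')=\varphi(\xi+\xi').
$$

The same holds in the Frobenius norm for orthogonal transformations of a matrix from either side. A step that acts on a subvector retains its exponent for the whole vector. We also use

$$
\xi\le\varphi(\xi),\qquad\varphi(\xi)+\varphi(\xi')\le\varphi(\xi+\xi'),\qquad\lambda\varphi(\xi)\le\varphi(\lambda\xi)\quad(\lambda\ge1).
$$

In these terms, Lemmas 4.3 and 4.4 both provide the exponent $\tau\sqrt k$.

The next lemma bounds the entries that a round sets to zero.

**Lemma 4.5.** *Consider a round of Algorithm 3.2 with $|\mathcal J|=s$ and $\sqrt s\,\gamma\le10^{-3}$. Suppose that in step (b) the columnwise error of the factorization and the application of $Z^T$ both have exponent $25\tau\sqrt s$. If column $j$ equals $y$ before the round and is selected in step (e), then the part set to zero has norm at most $\varphi(38.7\tau\sqrt s)\|y\|$.*

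*Proof.* Let $X^0=A(\mathcal I,\mathcal J)\operatorname{diag}(\nu_j)^{-1}$, evaluated exactly with the computed $\nu_j$ and the matrix $A$ before the round. Lemma 4.1 gives $\|X^0\|_F\le\sqrt s/(1-\gamma)$.

In the Frobenius norm, the passage from $X^0$ to $X$ has exponent $\gamma$. The formation of $Y\approx XZ$ has exponent $25\tau\sqrt s$, since this holds for each row. The factorization of $Y$ has exponent $\tau\sqrt s$, and its output vanishes in the rows $\mathcal I'$. These rows of $H^TX^0Z$ therefore have Frobenius norm at most

$$
\varphi(\gamma+26\tau\sqrt s)\|X^0\|_F .
$$

The same is true of $H^TX^0$, because $Z$ is orthogonal.

Let $\varrho_j$ be the exact value of $\|A(\mathcal I',j)\|/\nu_j$ after step (d). That step has exponent $\tau\sqrt s$ in each column, so

$$
\Big(\sum_{j\in\mathcal J}\varrho_j^2\Big)^{1/2}\le\frac{\sqrt s}{1-\gamma}\,\varphi(\xi),\qquad\xi=\gamma+27\tau\sqrt s. \tag{4.4}
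$$

The computed ratios satisfy $(1-\gamma)^2\varrho_j\le\widehat\varrho_j\le(1+\gamma)^2\varrho_j$. If $j$ is selected, more than $s/2$ of them are at least $\widehat\varrho_j$. Hence $\widehat\varrho_j^{\,2}\le(2/s)\sum_i\widehat\varrho_i^{\,2}$.

If $y$ vanishes on $\mathcal I$, nothing is discarded. Otherwise $\nu_j\le(1+\gamma)\|y\|$, and (4.4) bounds the norm of the discarded part by

$$
\varrho_j\nu_j\le\sqrt2\Big(\frac{1+\gamma}{1-\gamma}\Big)^3\varphi(\xi)\|y\|\le1.43\,\varphi(\xi)\|y\|\le\varphi(1.43\,\xi)\|y\|.
$$

Finally, $1.43\,\xi\le1.43(27+\frac1{60})\tau\sqrt s\le38.7\tau\sqrt s$. ∎

We can now prove the main result.

**Theorem 4.6.** *Let $A\in\mathbb R^{m\times n}$ with $m\ge n$. Assume the arithmetic of Section 2.1, with $\gamma$ given by (2.1) and $\sqrt n\,\gamma\le10^{-3}$. Let $\widehat R$ be the upper trapezoidal matrix computed by Algorithm 3.2, and let $Q$ be the associated orthogonal product of permutations and at most $4n$ exact reflectors. Then*

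$$
A+\Delta A=Q\widehat R,\qquad\|\Delta a_j\|\le\varepsilon\|a_j\|\quad(j=1,\dots,n),\qquad\varepsilon=e^{1560\sqrt n\,\gamma}-1. \tag{4.5}
$$

*For every vector $c$, the computed products $Qc$ and $Q^Tc$ have errors of norm at most $\varepsilon\|c\|$. To first order,*

$$
\varepsilon\approx1560\sqrt n\,\big((t+4)u_\ell+(2\lceil\log_2m\rceil+4)u_h\big).
$$

*Proof.* Keep $\gamma$ fixed. We first prove by induction on $n$ that, for square matrices, each column of the factorization and each application of $Q$ or $Q^T$ has exponent $25\tau\sqrt n$.

The case $n=1$ is exact. Let $n\ge2$. The recursive calls in steps 3(b) and 5 have smaller order, so the induction hypothesis applies to them.

The separated sequences of steps 3 and 4 have lengths at most $k,k/2,k/4,\dots$ and $k$. By Lemmas 4.3 and 4.4, their exponents sum to at most

$$
\Big(\frac1{1-2^{-1/2}}+1\Big)\tau\sqrt k\le4.42\,\tau\sqrt k. \tag{4.6}
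$$

Consider a column with index $j>k$, or an arbitrary vector to which $Q$ or $Q^T$ is applied. It passes through these sequences and through the transformation of step 5, and it is not affected by step 3(e). Its exponent is at most

$$
4.42\,\tau\sqrt k+25\tau\sqrt{n-k}.
$$

Since $n\le3k+2\le5k$, we have

$$
25\big(\sqrt n-\sqrt{n-k}\big)\ge\frac{25k}{2\sqrt n}\ge\frac{25}{2\sqrt5}\sqrt k>4.42\sqrt k .
$$

The exponent is therefore at most $25\tau\sqrt n$.

Now consider a column with index $j\le k$. After step 4 it vanishes below row $k$, so the transformation of step 5 fixes it exactly. If $k=1$, its exponent is $\tau$. If $k\ge2$, it incurs the errors counted in (4.6) and is selected in step 3(e) exactly once. By Lemma 4.5 and $n\ge3k$, its exponent is at most

$$
(4.42+38.7)\,\tau\sqrt k=43.12\,\tau\sqrt k<25\sqrt3\,\tau\sqrt k\le25\tau\sqrt n .
$$

This completes the induction.

For $m>n$, step 1 adds one separated sequence of length $n$. The total exponent is then $26\tau\sqrt n=1560\sqrt n\,\gamma$. Setting $\Delta A=Q\widehat R-A$ proves (4.5). ∎

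The bounds for the explicit orthogonal factor follow as in [2, Thm. 4.5].

**Theorem 4.7.** *Under the assumptions of Theorem 4.6, let $Q_1$ be the first $n$ columns of $Q$. Let $\widehat Q_1$ be computed by applying $Q$ to the first $n$ columns of $I_m$, and let $\widehat R_1$ be the first $n$ rows of $\widehat R$. Then*

$$
\|\widehat Q_1-Q_1\|_F\le\sqrt n\,\varepsilon,\qquad
\|\widehat Q_1^T\widehat Q_1-I\|_F\le2\sqrt n\,\varepsilon+n\varepsilon^2,
$$

$$
\|A-\widehat Q_1\widehat R_1\|_F\le\varepsilon\big(1+\sqrt n\,(1+\varepsilon)\big)\|A\|_F .
$$

*For the full orthogonal factor, the same bounds hold with the explicit factors $\sqrt n$ and $n$ replaced by $\sqrt m$ and $m$.*

*Proof.* Each column of $E=\widehat Q_1-Q_1$ has norm at most $\varepsilon$, which gives the first bound. The other two follow from

$$
\widehat Q_1^T\widehat Q_1-I=Q_1^TE+E^TQ_1+E^TE,\qquad A-\widehat Q_1\widehat R_1=-\Delta A-E\widehat R_1,
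$$

and $\|\widehat R_1\|_F\le(1+\varepsilon)\|A\|_F$. The full factor is treated in the same way, with $m$ columns. ∎

For $t=\lceil\log_2n\rceil$, the coefficient of $u_\ell$ in Theorem 4.6 does not depend on $m$. It is smaller than the coefficient in (1.1) for all $m\ge n\ge300$, although it can be larger for small matrices. For example, take $m=n=10^4$ with single and double precision. The first-order part of (1.1) exceeds $23$, whereas the all-orders bound (4.5) is below $0.19$.

If only the triangular factor is needed, the recursion can be avoided. Run Algorithm 3.1 on $A$ with $n$ zero rows placed on top as pivot rows, at a cost of $2mn^2+O(mn^{3/2})$ flops. Lemma 4.4, with $\gamma$ defined for $m+n$ rows, gives

$$
\begin{bmatrix}\Delta_1\\A+\Delta_2\end{bmatrix}=U\widehat R_1,\qquad U^TU=I .
$$

By a lemma of Björck and Paige [4], [10, Lem. 19.12], such a relation implies $A+G\Delta_1+\Delta_2=Q'\widehat R_1$ for some $Q'$ with orthonormal columns and some $G$ with $\|G\|\le1$. The columnwise backward error is therefore at most $\sqrt2\,\tau\sqrt n\le85\sqrt n\,\gamma$. This variant does not produce $Q'$.

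## 5 Worst-Case Examples

The examples in this section choose rounding errors that the standard model permits. They limit what can be proved from that model, on which both (1.1) and Theorem 4.6 rest. They do not assert that IEEE arithmetic produces these errors.

By *ordinary Householder QR* we mean the process with $n$ reflectors in which the $j$th is built by (2.3) from column $j$, restricted to the rows not yet used as pivots. The reflectors are applied by Algorithm 2.1 with arbitrary panel widths.

### 5.1 The unmodified algorithm

**Proposition 5.1.** *Let $m\ge n\ge2$ and $A=[e_2,\dots,e_n,e_1]\in\mathbb R^{m\times n}$. In each of the following cases, the model admits rounding errors for which every representation $A+\Delta A=Q\widehat R$ with $Q$ orthogonal satisfies the stated inequality.*

1. *For the process analyzed in [2], with inner products summed recursively in the natural order, $\|\Delta a_n\|\ge(1+u_\ell)^{m(n-1)/2}-1$.*
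2. *For ordinary Householder QR with pivot rows $1,\dots,n$, any panel widths, and any summation order, $\|\Delta a_n\|\ge(1+u_\ell)^{2(n-1)}-1$.*

*Proof.* For $j<n$, the $j$th active column is $e_{j+1}$ and $v_j=(e_j+e_{j+1})/\sqrt2$. Among the later columns, only the last is affected by this reflector.

Suppose that the last column is transformed by $I-2\lambda_jv_jv_j^T$ at step $j$. Before this step it vanishes below row $j$, so its new entry in row $j+1$ is $-\lambda_j$ times its old entry in row $j$. Thus $|\widehat r_{nn}|=\prod_{j<n}\lambda_j$, and

$$
\|\Delta a_n\|\ge\|\widehat Re_n\|-1\ge\prod_{j<n}\lambda_j-1 .
$$

In the first case, give relative error $u_\ell$ to each of the $m-j+1$ operations through which the first term of the inner product with the last column passes. Make all other operations exact. Then $\lambda_j=(1+u_\ell)^{m-j+1}$, and $\sum_{j<n}(m-j+1)\ge m(n-1)/2$.

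In the second case, let the divisions in (2.3) give $\widehat v_j=(1+u_\ell)v_j$, and make all other operations exact. For any panel widths, Algorithm 2.1 then applies the matrices $I-2\widehat v_j\widehat v_j^T$. Hence $\lambda_j=(1+u_\ell)^2$. ∎

Thus the order $mn$ in (1.1) cannot be lowered without changing the algorithm. Blocking and better summation alone cannot bring it below $n$.

### 5.2 The factor √n

**Proposition 5.2.** *Fix $n\ge2$ and $t\ge0$, and let inner products be evaluated as in Section 2.1, with terms taken in row order. There are $m$ and a matrix $A\in\mathbb R^{m\times n}$ with orthonormal columns such that the following holds for sWYQR, and for ordinary Householder QR with every sequence of pivot rows. For all sufficiently small $u_\ell$, the model admits rounding errors for which every representation $A+E=Q\widehat R$ with $Q$ orthogonal has*

$$
\|E\|_F\ge\tfrac13(t+1)\sqrt{n-1}\;u_\ell\,\|A\|_F .
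$$

*Proof.* Take $n$ columns of a Hadamard matrix, and repeat each row consecutively the same number of times to obtain $m_0$ rows. Multiply by $\mu=m_0^{-1/2}$ and place $n$ zero rows on top. Call the result $A$.

On this matrix, the recursive call in step 1 of sWYQR acts on a zero block. What remains is ordinary Householder QR with pivot rows $1,\dots,n$. It therefore suffices to treat the ordinary process. Constants in $O(\cdot)$ below depend only on $n$ and $t$.

*Exact arithmetic.* The columns remain orthonormal, so the unreduced columns vanish in all used pivot rows. We claim that in the unused rows they differ from the columns of $A$ by $O(\mu^2)$ in each entry.

Suppose this holds before step $i$. Let $x$ be the active column, $p$ the pivot row, and $c$ a later column. Then $x^Tc=0$ and $\|x-\alpha e_p\|=\sqrt2+O(\mu)$. Hence $v_i^Tc=O(\mu)$, and the entries of $v_i$ in the rows still unused are $a_{ri}/\sqrt2+O(\mu^2)$. The step changes the entries of $c$ in those rows by $O(\mu^2)$, which proves the claim.

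Since $a_l^Tw_i=v_i^TH_{i-1}^Ta_l$, we also obtain

$$
a_i^Tw_i=\tfrac1{\sqrt2}+O(\mu),\qquad a_l^Tw_i=O(\mu)\quad(l\ne i). \tag{5.1}
$$

*Choice of errors.* Consider the inner product $\sigma_i$ for column $j>i$. All but $O(1)$ of its groups consist of $2^t$ terms from one run of equal nonzero rows of $A$ and contain no pivot row used so far. In each such group, give every multiplication and addition the relative error $\operatorname{sign}(a_{ri}a_{rj})\,u_\ell$. Make all other operations exact. Each term in these groups passes through $t+1$ perturbed operations.

Each pivot entry is either nonzero in exact arithmetic, for large $m_0$, or lies in one of the top rows and is identically zero. All quantities are therefore continuous at $u_\ell=0$. The error in $\sigma_i$ is

$$
\epsilon_{ij}=(t+1)u_\ell\big(\tfrac1{\sqrt2}+O(\mu)\big)+o(u_\ell).
$$

*Effect on the triangular factor.* The updates are exact, so (4.2) gives a representation with backward error $\Delta a_j=2\sum_{i<j}\epsilon_{ij}w_i$. By (5.1), for $l<j$,

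$$
(\widehat R^T\widehat R)_{lj}=a_l^T\Delta a_j+a_j^T\Delta a_l+\Delta a_l^T\Delta a_j=(t+1)u_\ell\big(1+O(\mu)\big)+o(u_\ell).
$$

For any $E$ as in the statement, it follows that

$$
2\|E\|_F+\|E\|_F^2\ge\|\widehat R^T\widehat R-I\|_F\ge\sqrt{n(n-1)}\,(t+1)u_\ell\big(1-O(\mu)\big)-o(u_\ell).
$$

Choose $m_0$ large and then $u_\ell$ small, and use $\|A\|_F=\sqrt n$. For fixed $m$ there are finitely many pivot sequences and panel partitions, so one threshold for $u_\ell$ serves for all of them. ∎

The coefficient $1560(t+4)\sqrt n$ of $u_\ell$ in Theorem 4.6 thus has the right order in both $n$ and $t$, among bounds that do not depend on $m$. The example is tall, and we do not claim a matching lower bound for square matrices.

## 6 Conclusion

We have given a deterministic block Householder QR factorization with columnwise backward error $O(\sqrt n\,\gamma)$ in the standard model, whenever $\sqrt n\,\gamma\le10^{-3}$. Here $\gamma$ is essentially the error constant of one pairwise inner product. This replaces the factor $mn$ in the bound of Benner, Köhler, Liu, and Oktay by $\sqrt n$ times a logarithm, while the high-precision work remains $O(mn)$. The bound covers the blocked updates and carries over to the computed orthogonal factor. Within the model, its order is attained on tall matrices.

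The price is about $2.7n^3$ additional flops and a large constant in the bound. We have not implemented the algorithm and make no claim about its running time or typical accuracy. It remains open whether the same deterministic bound can be reached with $2mn^2-\frac23n^3$ flops to leading order, and whether the constants can be reduced enough to cover half precision.
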